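# An Advantage Rule Guarantees Exactly Its Starting Objective: The Arcsine Law for GRPO and the Group-Size Ceiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for training language models to reason differ in how much weight they give to easy and hard problems. This paper determines how much final accuracy that choice guarantees when all problems share one set of parameters. The task is assumed learnable: some change of the parameters improves every problem at once. Each advantage rule climbs an implicit objective, and its worst-case final accuracy is exactly the value of that objective, scaled to $[0,1]$, *at the base model*. On problems that the base model solves with probability $p$, Dr. GRPO guarantees $p$ and nothing more. GRPO and DAPO guarantee an explicit polynomial in $p$ that tends to $\frac2\pi\arcsin\sqrt p$ as groups grow. The guarantee holds for sampled updates and smooth nonlinear policies, and a logistic policy with two parameters shows that it is tight. The same construction limits adaptive methods. On a single learnable task, no method that forms centered, sign-respecting advantages from at most $G$ rewards ever gets appreciably past the base model's pass@$(G-1)$, whatever its schedule or momentum, provided its steps are small. One fixed rule attains this ceiling.

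***Keywords*** GRPO · advantage shaping · shared parameters · forgetting · pass@k · group size · RLVR

## 1 Introduction

A model that is learning to reason has many problems to solve and only one set of weights. An update that helps on one prompt also moves every other prompt, sometimes downward. In reinforcement learning with verifiable rewards (RLVR) this damage can last. Once a prompt is almost never answered correctly, its sampled groups contain nothing to reinforce.

Consider two kinds of prompt, each solved half the time. One parameter raises the first kind and lowers the second. Another parameter raises both, but weakly. If the first kind is slightly more common, training follows the first parameter. The second kind may then fade from view before the weak parameter has had time to help. The run ends near 50% accuracy, although the model could have reached 100%.

Which prompts survive depends on how they are weighted. Bay and Yearick [1] describe the weights of GRPO [2], Dr. GRPO [3] and DAPO [4] through the standard deviation $\sigma$ of a group's rewards. They ask which prompts deserve weight and how many rollouts a prompt needs. Their answers concern a single gradient, and their training run gives each prompt its own parameter, so the prompts never compete. This leaves open what either choice is worth at the end of training a shared model.

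> **The main idea.** On a learnable task, training drives success probabilities to 0 or 1, where the implicit objective and the accuracy agree. The objective does not fall along the way, but it need not rise appreciably either. Its starting value is therefore the accuracy that the rule guarantees.

**This paper.** Let a rule ascend $\mathbb E_x h(p_x)$, where $p_x$ is the success probability on prompt $x$, $h(0)=0$ and $h(1)=1$. Let $\nu$ be the distribution of $p_x$ under the base model. The main result is

$$
\inf_{\substack{\text{learnable tasks with}\\ \text{base difficulties }\nu}}\ \ \liminf_{\text{step size}\to0}\ \ \mathbb E\big[\text{final accuracy}\big]\;=\;\int h\,d\nu . \tag{1}
$$

It holds for every rule of §2, every group size $G\ge2$, and every $\nu$ with compact support in $(0,1)$.

**What the equality settles.** Because (1) is an equality, it compares the rules themselves and not just their analyses. The contributions are:

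1. **The guarantee** (§3, Theorem 1). The accuracy of the sampled algorithm converges almost surely, and its expected limit is at least $\int h\,d\nu$. No concavity is assumed. For GRPO and Dr. GRPO the guarantee is reached in polynomial time.
2. **Tightness** (§4, Theorem 2). For every rule and every $\nu$, there is a linearly separable task on which a fraction $h(p)\pm\varepsilon$ of the prompts of difficulty $p$ is learned. All the others are forgotten permanently.
3. **The value of dividing by $\sigma$** (§5, Corollary 1). The division replaces the guarantee $p$ by an arcsine law. No fixed operation on $\sigma$ guarantees any gain on coin-flip prompts.
4. **The group-size ceiling** (§6, Theorem 3). The best guarantee available from groups of size $G$ is exactly the base model's pass@$(G-1)$. One task enforces this against all the adaptive methods of §6 at once.

## 2 Many Prompts, One Set of Parameters

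This section fixes the tasks and the rules. As in [1], rewards are binary, updates are on-policy, and clipping, length normalization and the KL penalty are left out.

**Tasks.** A prompt $x$ is drawn from a distribution $\mathcal D$. The policy $\pi_\theta(\cdot\mid x)$, with $\theta\in\mathbb R^d$, chooses from a finite set of responses, any number of which may be correct. Write $p_x(\theta)\in(0,1)$ for its success probability, and put

$$
z_x=\log\frac{p_x}{1-p_x},\qquad \operatorname{pass@}n(\theta)=\mathbb E_x\big[1-(1-p_x(\theta))^n\big],\qquad \operatorname{Acc}=\operatorname{pass@}1 .
$$

Throughout, $p$ and $z$ are related in this way. The base model is $\theta_0=0$, and $\nu$ is the law of $p_x(0)$. It is assumed to have compact support in $(0,1)$. The score of a response $y$ is $s=\nabla\log\pi_\theta(y\mid x)$.

A task is **learnable with margin $\gamma>0$** if two conditions hold at every $\theta$.

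- **(R)** The scores of any two responses to one prompt differ by at most 1 in norm. Each $z_x$ is twice differentiable, with $\|\nabla^2z_x\|\le1$.
- **(M)** Some unit vector $e(\theta)$ satisfies $\langle e(\theta),\nabla z_x(\theta)\rangle\ge\gamma$ for all $x$.

Any finite bounds in (R) can be made equal to 1 by rescaling $\theta$. Condition (M) says that improving one prompt never requires harming another. For a softmax policy that is linear in fixed features, $\nabla z_x$ is the mean feature of correct responses minus that of incorrect ones. So (M) holds whenever one direction separates correct from incorrect responses with margin $\gamma$.

**Rules.** A step draws a fresh prompt and $G\ge2$ independent responses, of which $k$ are correct. Let $\Delta s$ be the mean score of the correct responses minus that of the incorrect ones. A **rule** is a list of coefficients $a_1,\dots,a_{G-1}\ge0$, not all zero. Its update is

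$$
\theta_{t+1}=\theta_t+\eta g_t,\qquad g_t=a_k\,\Delta s, \tag{2}
$$

with $a_0=a_G=0$ and $g_t=0$ for a unanimous group.

Let $\sigma=\sqrt{k(G-k)}/G$. By the identity of [1], GRPO has $a_k=\sigma$ and Dr. GRPO has $a_k=\sigma^2$. DAPO's dynamic sampling produces GRPO's iterates with the null steps deleted, so the two have the same limits. The centered MaxRL advantage [5] gives $a_k=1-k/G$.

A common factor in the coefficients can be absorbed into $\eta$. From now on they are normalized as

$$
a_k=q_k\,\frac{k(G-k)}G,\qquad \sum_{k=1}^{n}q_k=1,\qquad n=G-1 .
$$

Write $A=\max_ka_k\le G/4$ and $q_{\min}=\min_kq_k$.

**The implicit objective.** Define

$$
h(p)=\sum_{k=1}^nq_k\,\mathbb P\big[\mathrm{Bin}(n,p)\ge k\big],\qquad H(z)=h(p),\qquad w(z)=H'(z). \tag{3}
$$

Thus $H$ is a distribution function on the logit axis, and the weight $w$ is its density. That rules of this kind ascend such a transform is known [6, 7]. The next statement records it with the bounds needed later.

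**Proposition 1 (The objective of a rule).** *Given the prompt, $\mathbb E\,a_k=w(z_x)$ and $\mathbb E\,g=w(z_x)\nabla z_x$. Hence (2) is stochastic gradient ascent on $J(\theta)=\mathbb E_xh(p_x(\theta))$. Moreover $w>0$, and*

$$
nq_{\min}\,p(1-p)\le w(z)\le n\,p(1-p)\le ne^{-|z|},\qquad |(\log w)'|\le n. \tag{4}
$$

*Proof.* A correct response has conditional mean score $\nabla\log p_x$, and an incorrect one has $\nabla\log(1-p_x)$. Given any mixed reward pattern, therefore, $\mathbb E\,\Delta s=\nabla z_x$. Differentiating (3) gives

$$
w=n\,p(1-p)\sum_kq_k\,\mathbb P[\mathrm{Bin}(n-1,p)=k-1]=\sum_ka_k\binom Gkp^k(1-p)^{G-k}.
$$

The last sum is $\mathbb E\,a_k$, and the middle expression gives the size bounds. Each term has logarithmic derivative $k-Gp\in[-n,n]$ in $z$, so the logarithmic derivative of the sum lies in $[-n,n]$ too. ∎

Under (R), the identity $\mathbb E\,\Delta s=\nabla z_x$ also gives $\|\nabla z_x\|\le1$, and so $\gamma\le1$.

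## 3 Final Accuracy Is at Least the Starting Objective

The margin keeps the gradient large as long as many prompts have intermediate success rates. The objective is bounded, so this cannot continue forever. The theorem below makes the argument for the sampled algorithm at a constant step size.

**Theorem 1 (The guarantee).** *Run any rule on a task that is learnable with margin $\gamma$, with $0<\eta\le\gamma^2/(16nA)$. Put*

$$
F_0=\int\Big[h+\frac\gamma2\,h(1-h)\Big]d\nu,\qquad W_t=\mathbb E_x\,w(z_x(\theta_t)).
$$

*Almost surely, $W_t\to0$ and $\operatorname{Acc}(\theta_t)$ converges to a limit $\operatorname{Acc}_\infty$. For every $\varepsilon>0$,*

$$
\mathbb E\operatorname{Acc}_\infty\ge F_0,\qquad \mathbb P\big[\operatorname{Acc}_\infty<F_0-\varepsilon\big]\le\exp\Big(-\frac{\gamma^2\varepsilon}{16\eta A^2}\Big). \tag{5}
$$

*If $q_{\min}>0$, then for every $T\ge1$,*

$$
\frac1T\sum_{t<T}\mathbb E\operatorname{Acc}(\theta_t)\ \ge\ F_0-\frac{6}{q_{\min}\,\gamma\sqrt{\eta T}} . \tag{6}
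$$

*Proof.* Let $\Psi=H+\frac\gamma2H(1-H)$, which increases from 0 to 1. Let $F(\theta)=\mathbb E_x\Psi(z_x(\theta))$, so that $F(\theta_0)=F_0$. The derivative

$$
\psi=\Psi'=w\,\big(1+\tfrac\gamma2(1-2H)\big)
$$

lies between $w/2$ and $3w/2$. By (4), $w\le n/4$ and $|(\log\psi)'|\le n+2w\le2n$.

*One step.* Integrate the bound $|\psi(z+y)-\psi(z)|\le\psi(z)(e^{2n|y|}-1)$, and use $e^y\le1+y+y^2$ for $|y|\le1$. This gives

$$
\Psi(z+\Delta)\ge\Psi(z)+\psi(z)\Delta-2n\,\psi(z)\Delta^2\qquad\text{for }|\Delta|\le\tfrac1{2n}.
$$

We have $\|\eta g_t\|\le\eta A\le1/(16n)$. By (R), the change $\Delta$ in any logit satisfies $|\Delta|\le\eta\|g_t\|$ and $\Delta\ge\eta\langle\nabla z_x,g_t\rangle-\frac12\eta^2\|g_t\|^2$. Averaging over prompts, and using $\frac32(2n+\frac12)\le4n$,

$$
F(\theta_{t+1})-F(\theta_t)\ \ge\ X_t:=\eta\langle\nabla F,g_t\rangle-4n\eta^2W_t\|g_t\|^2 .
$$

*The drift.* Condition (M) gives $\|\nabla J\|\ge\langle e,\nabla J\rangle\ge\gamma W_t$. Also $\|\nabla F-\nabla J\|\le\gamma W_t/2\le\|\nabla J\|/2$. Hence $\langle\nabla F,\nabla J\rangle\ge\gamma^2W_t^2/2$. Write $\mathbb E_t$ for expectation given the past. By Proposition 1, $\mathbb E_tg_t=\nabla J$ and $\mathbb E_t\|g_t\|^2\le\mathbb E_ta_k^2\le AW_t$. Therefore

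$$
\mathbb E_tX_t\ \ge\ \tfrac12\eta\gamma^2W_t^2-4n\eta^2AW_t^2\ \ge\ \tfrac14\eta\gamma^2W_t^2 . \tag{7}
$$

So $F(\theta_t)$ is a submartingale with values in $[0,1]$. It converges almost surely, and its limit has mean at least $F_0$. Summing (7) gives

$$
\sum_t\mathbb E\,W_t^2\le\frac4{\eta\gamma^2}, \tag{8}
$$

so $W_t\to0$ almost surely.

*From objective to accuracy.* The function $\Psi(z)-p$ vanishes at $\pm\infty$, and $w$ is positive and continuous. For each $\delta>0$ there is thus a constant $C_\delta$ with $|\Psi-p|\le\delta+C_\delta w$. It follows that $F(\theta_t)-\operatorname{Acc}(\theta_t)\to0$. This proves convergence and the first part of (5).

*The tail bound.* Since $\|\nabla F\|\le3W_t/2$, we have $|X_t|\le2\eta W_t\|g_t\|$. Since $W_t\le A$, this gives $\mathbb E_tX_t^2\le4\eta^2A^2W_t^2$. Put $\omega=\gamma^2/(16\eta A^2)$. Then $\omega|X_t|\le1$, and by (7),

$$
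\mathbb E_te^{-\omega X_t}\le1-\omega\,\mathbb E_tX_t+\omega^2\,\mathbb E_tX_t^2\le1 .
$$

So $e^{-\omega(F(\theta_t)-F_0)}$ is a nonnegative supermartingale starting at 1. By Ville's inequality it ever reaches $e^{\omega\varepsilon}$ with probability at most $e^{-\omega\varepsilon}$. This is the second part of (5).

*Finite time.* We have $\Psi\le\frac32np$ and $\Psi-p\le1-p$. Use the first bound for $p\le\frac12$ and the second for $p>\frac12$. With (4), they give $\Psi-p\le3np(1-p)\le3w/q_{\min}$. Thus $\mathbb E\operatorname{Acc}(\theta_t)\ge F_0-3\,\mathbb EW_t/q_{\min}$, and (6) follows from (8) by Cauchy–Schwarz. ∎

Dr. GRPO has $q_{\min}=1/n$. GRPO has $q_{\min}\ge2/(\pi G)$, because each term $(k(G-k))^{-1/2}$ is at least $2/G$ and the terms sum to at most $\pi$. For both, (6) gives error $\varepsilon$ after a number of steps polynomial in $G$, $1/\gamma$ and $1/\varepsilon$.

## 4 A Valley Where Nothing Is Gained

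Theorem 1 credits training with almost no increase in its own objective, which may seem wasteful. This section shows that nothing more is true in general. It builds a path along which every prompt tends to certain success or certain failure while the objective stays level. It then shows that sampled training follows that path forever.

### 4.1 The flat valley

Take prompts with a common base logit $z_0$, and let one parameter $u$ move each logit at its own speed. The speeds must make gains and losses cancel for every $u$ at once. The rule's own weight supplies such speeds.

**Lemma 1 (The flat valley).** *Let $b$ have density $f(b)=w(z_0-b)$. Then $\mathbb P[b>0]=H(z_0)$, and*

$$
\mathbb E\,H(z_0+u/b)=H(z_0)\qquad\text{for every }u\ge0 .
$$

*Proof.* Let $b'$ be an independent copy of $b$. Then $H(z_0+y)=\mathbb P[b'+y>0]$ for every $y$. Taking $y=0$ gives the first claim. For the second, compare the events $\{b'+u/b>0\}$ and $\{b'>0\}$. Up to null sets, only the first holds on $\{b'<0<b,\ |bb'|<u\}$, and only the second holds on $\{b<0<b',\ |bb'|<u\}$. Elsewhere they agree. Exchanging $b$ and $b'$ shows that these two sets have equal probability. ∎

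With speeds $1/b$, a fraction $H(z_0)$ of the prompts is solved as $u\to\infty$, and the rest are lost.

### 4.2 A trap for sampled updates

A second parameter makes the task learnable. In a **valley task**, a prompt is a pair $x=(z_0,c)$ of a base logit and a speed. It has one correct and one incorrect response, and

$$
z_x(\theta)=z_0+\langle\theta,\phi_x\rangle,\qquad \phi_x=(c,\kappa)/C\in\mathbb R^2 .
$$

Here $\kappa>0$ and $C\ge\sup_x\sqrt{c^2+\kappa^2}$ are constants. A response with reward $R$ has score $(R-p_x)\phi_x$, so $\Delta s=\phi_x$. The task is learnable with margin $\kappa/C$, because increasing the second coordinate improves every prompt.

Let $u$ be the first coordinate of $\theta$ divided by $C$, and let $v$ be the second multiplied by $\kappa/C$. Then $z_x=z_0+cu+v$. For $\lambda,r>0$, define the convex wedge

$$
\mathcal W=\{(u,v):\ 0\le v\le\lambda(u+r)\}.
$$

**Lemma 2 (The trap).** *Let $0<\beta\le C$ and $\kappa^2\le\lambda\beta/2$. Consider an adapted process $\theta_{t+1}=\theta_t+\eta\alpha_t\phi_{x_t}$ with $\theta_0=0$ and $0\le\alpha_t\le A$. Let $c_t$ be the speed of $x_t$. Suppose that*

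$$
\mathbb E_t[\alpha_tc_t]\ge\beta\,\mathbb E_t[\alpha_t]\qquad\text{whenever }\theta_0,\dots,\theta_t\in\mathcal W. \tag{9}
$$

*Then the process stays in $\mathcal W$ forever with probability at least $1-\exp\big(-\beta r/(8\eta A)\big)$.*

*Proof.* The coordinate $v$ never decreases, so the process can leave only when $Y=v/\lambda-u$ exceeds $r$. The increment of $Y$ is

$$
\Delta Y=\frac{\eta\alpha_t}{C^2}\Big(\frac{\kappa^2}\lambda-c_t\Big),\qquad\text{so}\qquad|\Delta Y|\le\frac{2\eta\alpha_t}C .
$$

Before the exit,

$$
\mathbb E_t\Delta Y\le-\frac{\eta\beta}{2C^2}\,\mathbb E_t\alpha_t,\qquad \mathbb E_t(\Delta Y)^2\le\frac{4\eta^2A}{C^2}\,\mathbb E_t\alpha_t .
$$

Put $\omega=\beta/(8\eta A)$. Then $\omega|\Delta Y|\le1$, and $\mathbb E_te^{\omega\Delta Y}\le1+\omega\mathbb E_t\Delta Y+\omega^2\mathbb E_t(\Delta Y)^2\le1$. Thus $e^{\omega Y}$, stopped at the exit, is a supermartingale starting at 1. Ville's inequality bounds the exit probability by $e^{-\omega r}$. ∎

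For a fixed rule with $\eta$ as in Theorem 1, a trapped run travels the whole length of the valley:

$$
u_t\to\infty\quad\text{almost surely on the event that the run stays in }\mathcal W. \tag{10}
$$

Indeed, $\mathbb E_xw(z_x(\theta))$ is bounded away from zero on each compact set $\mathcal W\cap\{u\le U\}$, whereas $W_t\to0$.

The trap already makes the example of the introduction rigorous, with the correct order of dependence on the margin.

**Proposition 2 (Coin-flip prompts).** *Let every prompt start at $p=\frac12$, and let $0<\gamma\le\frac1{20}$. For GRPO, Dr. GRPO and DAPO, at any group size, the worst-case expected final accuracy over tasks with margin $\gamma$ lies between $\frac12+\frac\gamma8$ and $\frac12+5\gamma$ as $\eta\to0$.*

*Proof.* For these rules $w$, as a function of $p$, is a Bernstein polynomial of a symmetric concave function. It is therefore symmetric and concave in $p$. So $h(\frac12)=\frac12$, and $w(z)$ is a nonincreasing function of $|z|$. Theorem 1 gives the lower bound.

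For the upper bound put $\varepsilon=5\gamma/2$. Use two prompts with $z_0=0$. One has speed $1-\varepsilon$ and mass $\frac12+2\varepsilon$, and the other has speed $-1$. Take

$$
\kappa=\lambda=\varepsilon/2,\qquad r=\varepsilon/(2n),\qquad\beta=2\varepsilon,\qquad C=5/4 .
$$

The margin is $\gamma$, and $\kappa^2\le\lambda\beta/2$. The two logits are $z_+=(1-\varepsilon)u+v$ and $z_-=-u+v$.

In $\mathcal W$ we have $|z_-|\ge|z_+|-r$. For $u\ge0$ this follows from $z_+\ge0$ and $z_++z_-\le\varepsilon r$. For $u<0$ it follows from $|z_+|\le r$. By (4), $w(z_-)\le e^{nr}w(z_+)\le(1+\varepsilon)w(z_+)$. The first prompt thus carries a share of the total weight of at least

$$
\frac{1/2+2\varepsilon}{1+\varepsilon/2}\ge\frac12+\frac{3\varepsilon}2 .
$$

The weighted mean speed is then at least $3\varepsilon-\varepsilon=\beta$, which is (9). By Lemma 2 and (10), with probability tending to one as $\eta\to0$, we get $z_+\to\infty$ and $z_-\to-\infty$. The final accuracy is then $\frac12+2\varepsilon=\frac12+5\gamma$. ∎

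### 4.3 Every rule and every difficulty distribution

The speeds in Lemma 1 are unbounded, and a perfectly flat valley gives training no reason to move. The next lemma truncates the speeds and adds two small classes of prompts. A fast class starts the motion, and a slow class sustains it.

Fix a rule, a distribution $\nu$ and $\varepsilon\in(0,1)$. Call the logits of points in the support of $\nu$ *levels*. Let $M\ge\max\{1000,\ n,\ 4/\varepsilon\}$ be an integer such that every level $z_0$ satisfies

$$
|z_0|\le M,\qquad\text{and}\qquad w(z_0)\ge1/M\ \text{ if }H(z_0)\le1-\varepsilon. \tag{11}
$$

GRPO and Dr. GRPO have $w\ge p(1-p)/\pi$ by (4). The rule with $q_1=1$ has $w=np(1-h)$. In these cases $M$ can be taken polynomial in $G$, $1/\varepsilon$ and the largest value of $1/(p(1-p))$ on the support of $\nu$. Set

$$
\beta=M^{-7},\qquad\lambda=M^{-18},\qquad r=M^{-23},\qquad\kappa=M^{-13},\qquad C=2M^7. \tag{12}
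$$

The exponents are chosen for easy checking and are not optimized.

**Lemma 3 (The tilted valley).** *For each level $z_0$ there is a random speed*

$$
c\in\Big[-M^7,-\frac1{2M}\Big]\cup\Big[\frac1{4M^3},M^7\Big]
$$

*such that the following hold for all $(u,v)\in\mathcal W$, with $z=z_0+cu+v$.*

- *(a) $|\mathbb P[c>0]-H(z_0)|\le\varepsilon$.*
- *(b) $\mathbb E\,H(z)\le H(z_0)+\varepsilon$.*
- *(c) $\mathbb E[c\,\tilde w(z)]\ge\beta\,\mathbb E[\tilde w(z)]$ for every positive function $\tilde w$ such that $\tilde w/w$ is nondecreasing and $|(\log\tilde w)'|\le n$.*

*Proof.* If $H(z_0)>1-\varepsilon$, take $c=1$. All three claims are then immediate.

Otherwise $w(z_0)\ge1/M$. Draw $b$ as in Lemma 1, and let $I$ be the event $M^{-7}\le|b|\le2M$. Independently of $b$, choose among three cases:

- With probability $1/M$, let $c=M^5/2$. This is the fast class.
- With probability $1/M$, let $c=1/(4M^3)$. This is the slow class.
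- In the remaining case, let $c=1/b$ on $I$, and $c=1/(4M^3)$ off $I$.

By (4), $w\le M$, $|w'|\le M^2$, and $\mathbb P[I^c]\le2M^{-6}+2Me^{-M}\le1/M$. So $c=1/b$ except with probability at most $3/M$. This proves (a).

Steps 1 and 2 below establish

$$
\mathbb E\big[(c-2\beta)\,w(z)\big]\ge0\qquad\text{for }(u,v)\in\mathcal W\text{ with }u\ge0 . \tag{13}
$$

*Step 1: the range $0\le u\le4M^2$.* Start with $v=0$, and let $D(u)=\mathbb E[\mathbf 1_I\,b^{-1}w(z_0+u/b)]$. Note that $w(z_0+u/b)=f(-u/b)$. For $u>0$, substitute $b\mapsto-u/b$ in the integral over negative $b$. This gives

$$
D(u)=\bigg(\int_{M^{-7}}^{2M}-\int_{u/(2M)}^{uM^7}\bigg)f(b)\,f(-u/b)\,\frac{db}b .
$$

The second interval has measure $\log(2M^8)\le M/6$ under $db/b$. Only its part outside the first interval is left uncancelled. Above $2M$, the product $f(b)f(-u/b)$ is at most $M^2e^{-M}$, by (4) and (11). Below $M^{-7}$ it is at most $M^2$, and that part is empty unless $u<2M^{-6}$. Hence

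$$
D(u)\ge-\frac{M^3}6\Big(e^{-M}+\mathbf 1\{u<2M^{-6}\}\Big).
$$

By continuity this also holds at $u=0$.

A logit within $1/M$ of $z_0$ has weight at least $1/(eM)$, by (4). This applies to the fast class when $u<2M^{-6}$. That class then contributes at least $M^3/(2e)>M^3/6$ to $\mathbb E[c\,w(z)]$, which cancels the indicator term. It applies to the slow class throughout the range, and that class contributes at least $M^{-5}/(4e)$. All remaining terms are nonnegative. At $v=0$, therefore,

$$
\mathbb E[c\,w(z)]\ge M^{-5}/11-M^3e^{-M}.
$$

In this range of $\mathcal W$ we have $v\le5M^{-16}$. Restoring $v$ changes the expectation by at most $M^7\cdot M^2\cdot5M^{-16}=5M^{-7}$. Also $2\beta\,\mathbb E\,w(z)\le2M^{-6}$. Since $M\ge1000$, (13) follows.

*Step 2: the range $u=4M^2\tau$ with $\tau\ge1$.* Here $v\le2\lambda u\le\tau/M$. The slow class has $0\le z-z_0\le2\tau/M$, so its weight is at least $e^{-2\tau}/M$. It contributes at least $M^{-5}e^{-2\tau}/8$ to (13). A prompt with negative speed has

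$$
z\le M-2M\tau+\tau\le-(M-1)\tau. \tag{14}
$$

By (4), such prompts together contribute at least $-2M^8e^{-(M-1)\tau}$. The slow class outweighs this for every $\tau\ge1$. Every other positive speed exceeds $2\beta$, so (13) holds.

*Step 3: claim (c).* Let $\rho=\tilde w/w$, and first let $u\ge0$. If $c>0$, then $c-2\beta>0$ and $z\ge z_0+v$. If $c<0$, then $c-2\beta<0$ and $z\le z_0+v$. Since $\rho$ is nondecreasing,

$$
\mathbb E[(c-2\beta)\tilde w(z)]\ \ge\ \rho(z_0+v)\;\mathbb E[(c-2\beta)w(z)]\ \ge\ 0 .
$$

Now let $-r\le u<0$. The point $(0,v)$ lies in $\mathcal W$, and (13) at that point says $\mathbb E\,c\ge2\beta$. Since $|cu|\le M^{-16}$, the ratio $\tilde w(z)/\tilde w(z_0+v)$ is within $2M^{-15}$ of 1. Hence

$$
\frac{\mathbb E[(c-\beta)\tilde w(z)]}{\tilde w(z_0+v)}\ge\beta-2M^7\cdot2M^{-15}\ge0 .
$$

*Step 4: claim (b).* The function $H$ is $M$-Lipschitz, and $4/M\le\varepsilon$. For $u<0$ we have $|z-z_0|\le2M^{-16}$, which suffices. For $0\le u\le4M^2$, Lemma 1 and the coupling of $c$ with $1/b$ give $\mathbb EH(z)\le H(z_0)+3/M+5M^{-15}$. For larger $u$, (14) and the bound $H(z)\le Me^z$ give $\mathbb EH(z)\le\mathbb P[c>0]+Me^{-(M-1)}\le H(z_0)+4/M$. ∎

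**Theorem 2 (Tightness).** *Fix any rule, any $\nu$ and any $\varepsilon\in(0,1)$, and take $M$ as above. There is a two-parameter logistic task with base difficulties $\nu$ that is learnable with margin $\gamma=M^{-20}/2$ and has the following property. For every $0<\eta\le\gamma^2/(16nA)$, with probability at least $1-\exp\big(-1/(8M^{30}\eta A)\big)$:*

1. *The objective satisfies $J(\theta_t)\le\int h\,d\nu+\varepsilon$ for all $t$.*
2. *Every prompt's success probability tends to 0 or to 1.*
3. *Among prompts with base success probability $p$, the fraction tending to 1 is within $\varepsilon$ of $h(p)$.*

*On this event, $\operatorname{pass@}m(\theta_t)$ has the same limit for every $m\ge1$, and that limit is within $\varepsilon$ of $\int h\,d\nu$.*

*Proof.* Use the valley task with the constants (12). Draw $z_0$ according to $\nu$, and then draw $c$ from Lemma 3. The margin is $\kappa/C=M^{-20}/2$, and $\kappa^2\le\lambda\beta/2$.

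The update (2) has the form required by Lemma 2, with $\alpha_t=a_k$. Given the prompt, its mean is $w(z_x)$. Lemma 3(c) with $\tilde w=w$, averaged over levels, gives (9). The run therefore stays in $\mathcal W$ with the stated probability, and Lemma 3(b) gives item 1.

By (10), $u_t\to\infty$. If $c>0$, then $z_x\ge z_0+cu_t\to\infty$. If $c<0$, then $z_x\le z_0-u_t/(2M)+\lambda(u_t+r)\to-\infty$. This is item 2, and Lemma 3(a) gives item 3. The last claim follows by bounded convergence. ∎

## 5 What the Division Is Worth

Call the left side of (1) the **guaranteed accuracy** of a rule. The two preceding theorems determine it.

**Corollary 1 (The arcsine law).** *Every rule has guaranteed accuracy $\int h\,d\nu$. For Dr. GRPO, $h(p)=p$ at every group size. For GRPO and DAPO,*

$$
h(p)=\frac{\sum_{k=1}^{G-1}\big(k(G-k)\big)^{-1/2}\;\mathbb P[\mathrm{Bin}(G-1,p)\ge k]}{\sum_{k=1}^{G-1}\big(k(G-k)\big)^{-1/2}}\ \xrightarrow[G\to\infty]{}\ \frac2\pi\arcsin\sqrt p .
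$$

*If a rule depends on the group only through $\sigma$, and $\nu$ is symmetric about $\frac12$, then its guaranteed accuracy equals the base accuracy $\frac12$.*

*Proof.* Theorem 1 gives the inequality $\ge$ in (1). Theorem 2 gives $\le$, on letting $\eta\to0$ and then $\varepsilon\to0$.

In general $q_k\propto a_k/\sigma^2$. For Dr. GRPO this is uniform, so $h(p)=\mathbb E\,\mathrm{Bin}(n,p)/n=p$. For GRPO it gives the displayed formula. The partial sums $\sum_{k\le yG}q_k$ are normalized Riemann sums of $(t(1-t))^{-1/2}$. They converge to $\frac2\pi\arcsin\sqrt y$, uniformly because they are monotone in $y$ and the limit is continuous. Since $h(p)=\mathbb E\sum_{k\le\mathrm{Bin}(n,p)}q_k$, the law of large numbers gives the limit.

A rule that depends only on $\sigma$ has $q_k=q_{G-k}$. By (3), this gives $h(p)+h(1-p)=1$. ∎

**Table 1.** Guaranteed accuracy when every prompt starts at success probability $p$, evaluated from (3).

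| Rule | $q_k\propto$ | $p=0.05$ | $p=0.25$ | $p=0.50$ | $p=0.95$ |
|---|---|---|---|---|---|
| Dr. GRPO, any $G$ | $1$ | 0.050 | 0.250 | 0.500 | 0.950 |
| GRPO or DAPO, $G=8$ | $(k(G-k))^{-1/2}$ | 0.061 | 0.272 | 0.500 | 0.939 |
| GRPO or DAPO, $G\to\infty$ | $(k(G-k))^{-1/2}$ | 0.144 | 0.333 | 0.500 | 0.856 |
| MaxRL, $G=8$ | $1/k$ | 0.125 | 0.480 | 0.733 | 0.980 |
| Exactly one correct, $G=8$ | $\mathbf 1\{k=1\}$ | 0.302 | 0.867 | 0.992 | 1.000 |

**A gain on hard prompts and a loss on easy ones.** With large groups, dividing by $\sigma$ nearly triples the guarantee at $p=0.05$. It lowers the guarantee at $p=0.95$ by the same number of points. There are learnable tasks on which GRPO takes a model from 95% accuracy to below 86% and leaves it there. By Theorem 1, Dr. GRPO with small steps never lowers expected final accuracy on a learnable task.

**What $\sigma$ cannot see.** A group with one correct answer has the same standard deviation as a group with one wrong answer. A guaranteed gain at $p=\frac12$ requires a rule that treats mostly-wrong groups differently from mostly-right ones, as the last two rows do.

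## 6 What a Larger Group Buys

By (3), no fixed rule has $h(p)$ above $1-(1-p)^{G-1}$. One might hope to do better by changing the rule during training, by stopping groups early, or by adding momentum. This section shows that none of these helps in the worst case.

A **$G$-rollout method** starts at $\theta_0=0$ and proceeds as follows at step $t$.

1. Using the entire past, and any knowledge of the task, it picks a sampling parameter $\bar\theta_t$ in the convex hull of $\theta_0,\dots,\theta_t$. It also picks a stopping rule and an advantage function.
2. It receives a fresh prompt from $\mathcal D$ and draws at most $G$ responses from $\pi_{\bar\theta_t}$. The stopping rule and the advantage function see only the rewards of this group.
3. The advantages $\hat A_i$ are nonnegative on correct responses and nonpositive on incorrect ones. They sum to zero, and those of each sign have total magnitude at most $A$.
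4. It sets $\theta_{t+1}=\theta_t+\eta\sum_i\hat A_is_i$, with the scores taken at $\bar\theta_t$.

The class contains every rule of §2, every schedule of such rules and of bounded step sizes, and reward-driven sequential sampling capped at $G$. It also contains heavy-ball momentum with coefficient $\mu\in[0,1)$, which is the choice $\bar\theta_{t+1}=\mu\bar\theta_t+(1-\mu)\theta_{t+1}$.

**Theorem 3 (The group-size ceiling).** *Fix $G\ge2$, $\nu$ and $\varepsilon\in(0,1)$. Take the task and the number $M$ that Theorem 2 provides for the rule $q_1=1$. On this one task, every $G$-rollout method satisfies*

$$
\operatorname{Acc}(\theta)\ \le\ \operatorname{pass@}(G-1)(\theta)\ \le\ \operatorname{pass@}(G-1)(\theta_0)+\varepsilon
$$

*for all $\theta$ in the convex hull of its entire trajectory, with probability at least $1-\exp\big(-1/(8M^{30}\eta A)\big)$.*

*Conversely, on every learnable task, the rule $q_1=1$ with the step size of Theorem 1 has $\mathbb E\operatorname{Acc}_\infty\ge\operatorname{pass@}(G-1)(\theta_0)$.*

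*Proof.* The rule $q_1=1$ has $h(p)=1-(1-p)^n$ and $w=np(1-p)^n$. The converse is therefore Theorem 1.

On a valley task $s_i=(R_i-p_x)\phi_x$. Since the advantages sum to zero, the update is $\eta\alpha_t\phi_{x_t}$, where $\alpha_t\in[0,A]$ is the sum of the positive advantages. Condition on the past and on the prompt, and sum over the reward sequences at which sampling stops. This shows that the mean of $\alpha_t$ is $\tilde w_t(z_x(\bar\theta_t))$. Here $\tilde w_t$ does not depend on the prompt, and it is a nonnegative combination of terms

$$
p^i(1-p)^j,\qquad i,j\ge1,\quad i+j\le n+1 .
$$

The ratio of such a term to $w$ is proportional to $p^{i-1}(1-p)^{j-n}$, which is nondecreasing because $j\le n$. The term's logarithmic derivative in $z$ is $i(1-p)-jp\in[-n,n]$. Both properties pass to nonnegative combinations. So $\tilde w_t$ either vanishes or meets the conditions of Lemma 3(c).

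If $\theta_0,\dots,\theta_t$ lie in the convex set $\mathcal W$, then so does $\bar\theta_t$, and (9) holds. Lemma 2 keeps the trajectory, and hence its convex hull, inside $\mathcal W$ with the stated probability. Averaging Lemma 3(b) over levels gives the bound. ∎

**Uncentered advantages add at most one rollout.** Suppose the advantages keep their signs but need not sum to zero. Then $\alpha_t=A_+(1-p)+A_-p$, where $A_\pm\le A$ are the total magnitudes of each sign. The terms above still have $i,j\ge1$, and now $i+j\le G+1$. The same proof with $n=G$ gives the upper bound with pass@$G$.

**The ceiling can be approached in polynomial time.** The rule $q_k=(1-\varepsilon)\mathbf 1\{k=1\}+\varepsilon/n$ has guaranteed accuracy within $\varepsilon$ of the ceiling. It has $q_{\min}\ge\varepsilon/n$, so (6) applies.

> **The group size a prompt needs.** On prompts of base difficulty $p$, some $G$-rollout method guarantees accuracy $1-\delta$ if and only if
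> $$G\ \ge\ 1+\frac{\log(1/\delta)}{-\log(1-p)} .$$
> Longer training does not make up for a smaller group. At $p=0.05$, a guarantee of 95% requires $G=60$. At $G=2$, no method in the class guarantees any improvement.

## 7 Related Work

**Implicit objectives.** Davis and Recht [6] and Thrampoulidis, Mahdavi and Deng [7] identify the transforms that advantage rules ascend, including the arcsine for GRPO. Bay and Yearick [1] give the single-group identity used in (2), and a group-size law for the fidelity of one gradient. MaxRL [5] and pass@$k$ training [8] choose the transform deliberately. Proposition 1 belongs to this line of work. The new statement is that the transform's initial value equals the worst-case final accuracy.

**Comparisons of rules and group sizes.** Ge, Yin, Liang and Zhang [9] show that normalization can improve convergence rates. Heckel, Soltanolkotabi and Thrampoulidis [10] compare prompt weights through the dynamics of the success rate. Those results concern speed, whereas (1) concerns the endpoint. Wu et al. [11] report that groups of two can match larger groups. Theorem 3 shows that such a match must rest on properties of the task beyond learnability.

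**Interference and forgetting.** Schaul et al. [12] describe how shared parameters and on-policy data let one part of a task suppress another. Yue et al. [13] observe base models overtaking their trained versions at large pass@$k$. Barakat et al. [14] prove that a step on pass@$k$ can lower pass@1. Y. Liu [15] derives a trade-off between the two in a model of specialized strategies. The tasks built here contain no forced trade-off, since one direction solves every prompt. The loss is nonetheless permanent, and its worst-case size is determined exactly.

**Limits set by the base model.** Mousavi-Hosseini and Erdogdu [16] study linear autoregressive policies under a margin condition. They obtain near-optimal query bounds using samples from the base model, and their barrier is information-theoretic. The ceiling of §6 comes from the update itself, and it persists with unlimited samples. Huang et al. [17] prove that REINFORCE can be exponentially slow on a single prompt despite good initial coverage, and that KL regularization with reference resets avoids this. The failure here is permanent and covers the whole class of §6. Their methods use likelihood ratios to a reference policy and lie outside that class.

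**Lineage.** Bounding a gradient below by the margin times the total weight is the standard argument behind the perceptron and boosting [18, 19]. The idea that a potential can equal a worst-case value appears in boost-by-majority and drifting games [19, 20]. There an adversary moves the examples afresh in each round. Here all motion comes from two features fixed before training, which Lemma 1 makes possible.

## 8 Discussion

Equation (1) assigns a number to each design choice, and that number can be computed from the base model's solve rates.

- **The weight matters through its integral.** The guarantee at difficulty $p$ is the share of the rule's total weight, measured on the logit axis, that lies at difficulties harder than $p$.
- **Dynamic sampling does not change the endpoint.** Discarding unanimous groups saves updates, but DAPO has the same guarantee as GRPO.
- **A large group needs a suitable rule.** Dr. GRPO's guarantee does not depend on $G$, and GRPO's levels off at the arcsine. The ceiling tends to one.
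- **Passing the ceiling in the worst case requires leaving the class.** Candidates include pooling a prompt's rewards across visits, using likelihood ratios to a reference policy, and preconditioning.

**Limitations.** The results are worst-case statements and do not predict the accuracy of a typical language-model run. No experiments are reported. Condition (M) is an idealization of a model with enough capacity. The tight examples need a margin that shrinks with $\varepsilon$, which Theorem 1 shows to be unavoidable. The exponent in Theorem 2 is far from that lower bound, and the two match in order only in Proposition 2. The probability bounds are informative only for small steps. Adam, clipping, KL penalties and non-binary rewards are not analyzed.

## 9 Conclusion

When prompts share parameters, an advantage rule guarantees exactly the value that its normalized objective has at the base model. For Dr. GRPO this is the base accuracy. For GRPO and DAPO it is a finite-group arcsine law, which for large groups is higher on hard prompts and lower on easy ones. Among all small-step methods that form centered, sign-respecting advantages from at most $G$ rewards, the best guarantee is the base model's pass@$(G-1)$. Training only on groups with exactly one correct answer attains it.
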